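\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\St}{\mathcal F}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dK}{\mathsf K}
\newcommand{\dU}{\mathsf U}

\title{Equivariant algorithms without locality:\\ a dichotomy for coset templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms for constraint satisfaction over coset templates that are equivariant and combine boundedly many objects in each stage, but need not be local. Their \emph{word size} is the logarithm of the size of the largest orbit of a computed object. We prove a dichotomy for all coset templates: either constant word size and polynomial time suffice, or instances with $n$ variables require word size $n^{\Omega(1)}$, regardless of time. The border is drawn by iterated majority polymorphisms defined on the commutator subgroups. If these subgroups are relations of the template, or their orders are coprime to all their indices, then the easy case holds exactly when the restriction of the template to them is 2-Helly, and in the hard case the optimal word size is $\Theta(n)$. The same border separates polynomial size from size $2^{n^{\Omega(1)}}$ for equivariant circuits with symmetric gates.
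\end{abstract}

\section{Introduction}

The constraint satisfaction problem over a finite relational structure $T$, written CSP($T$), asks whether a given system of constraints has a solution in $T$. In a \emph{coset template} the values are elements of finite groups and the relations are cosets. Such problems are solvable in polynomial time~\cite{FV,BD}. They also have a built-in symmetry: translating the values of each variable by its own group element turns an instance into an equivalent one. Lasota~\cite{L} called an algorithm \emph{equivariant} if its execution commutes with these translations. He showed that a \emph{local} equivariant algorithm can solve CSP($T$) only if $T$ is 2-Helly, that is, has a majority polymorphism. He also observed that the algorithm of~\cite{BD} is not equivariant.

This notion of locality has two parts. Each stage consults boundedly many objects, and each object is affected by the translations of boundedly many variables. The first part holds for any ordinary machine. The second is much stronger than asking that objects be small, since the parity of many variables is a single bit. We keep the first part, drop the second, and ask: \emph{how large must the objects of an equivariant algorithm be?} We measure an object by the logarithm of the size of its orbit, which is a lower bound on the length of any encoding. The maximum of this quantity is the \emph{word size}. Word size $O(n)$ always suffices for instances with $n$ variables.

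Our main result, Theorem~\ref{thm:main}, is a dichotomy. For every coset template, either CSP($T$) has a polynomial-time equivariant algorithm with objects of constant size, or every equivariant algorithm has word size $n^{\Omega(1)}$. The first case holds exactly when $T$ has, for every $t$, a \emph{$t$-fold majority}. This is a polymorphism of arity $3^t$ whose arguments come from the commutator subgroups, and which acts as a majority in each of $t$ directions. No fixed value of $t$ settles the matter for all templates. However, $t=1$ does if the commutator subgroups are relations of $T$, or if their orders are coprime to all their indices, and then the optimal word size is constant or $\Theta(n)$.

For templates over a single group $G$ we obtain two exact statements. Constant word size suffices for all of them if and only if $G$ is abelian. Sublinear word size can replace locality in Lasota's theorem if and only if $G$ is perfect. For example, linear equations modulo~3 have constant word size over $\Z_3$, but need linear word size when $\Z_3$ is regarded as a subgroup of $S_3$.

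Lower bounds for symmetric computation usually pass from small orbits to small supports, and then to a pebble game~\cite{BGS,AD,DW}. We follow this plan. Those works concern groups that permute the elements of the input. For the translation action of a power of $G$, He and Rossman~\cite{HR} proved lower bounds on invariant formulas for the word problem, which are polynomial when $G$ is fixed. The idea that commutators turn small orbits into small supports underlies the recent separation of Choiceless Polynomial Time from P~\cite{OAI}, and our Lemma~\ref{lem:support} is an elementary counterpart for direct products. That separation concerns one query in a more liberal model, where orbits need only be small under the automorphisms of the input. We classify all templates in a stricter model, and make no claim about Choiceless Polynomial Time. Our algorithm handles linear equations in the spirit of the choiceless algorithms of~\cite{DRR,AGGP}, and interleaves them with local consistency.

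The main difficulty is that the pebble game is played in the commutator subgroups, whereas solutions may use the whole groups. We thus have to determine the width of a \emph{promise} problem~\cite{BBKO}, and the algebraic characterization of bounded width is known to fail for promise problems~\cite{AtD}. Our hard instances are built from $t$-fold products of systems of equations of the Cai--F\"urer--Immerman type~\cite{CFI}. We analyze them one factor at a time, using the almost-direct products of~\cite{L}.

\section{Preliminaries}

We write $[3]=\{1,2,3\}$, and $G'$ for the commutator subgroup of a group $G$. Cosets are right cosets, and logarithms are binary.

\subsection{Coset templates}

We recall the setting of~\cite{L}. The carrier of a \emph{coset template} $T$ is a disjoint union of finitely many finite \emph{carrier groups}. Each of its finitely many relations is a coset $H\pi$ of a subgroup $H$ of a product of carrier groups. Together with a relation, $T$ contains all other cosets of the same subgroup, and every singleton is a unary relation. Throughout, $r$ is the largest arity of a relation, and $q\ge2$ is a common multiple of the orders of the carrier groups.

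An \emph{instance} $I$ has a finite set of \emph{elements} (variables), a carrier group $G_v$ for each element $v$, and a list of constraints $R(v_1,\dots,v_m)$, where $R\subseteq G_{v_1}\times\dots\times G_{v_m}$ is a relation of $T$. For a set $X$ of elements put $G_X=\prod_{v\in X}G_v$. A \emph{partial solution} with domain $X$ is a member of $G_X$ that satisfies all constraints whose elements lie in $X$. It is a \emph{solution} if $X$ contains all elements.

The members of the group $\Gamma=\prod_vG_v$ are called \emph{pre-solutions}. Note that $\Gamma'=\prod_vG_v'$. For a subgroup $K\le\Gamma$ we write
\[
K[X]=\{s\in K: s(v)=1\text{ for all }v\in X\}.
\]
Both $\Gamma[X]$ and $\Gamma'[X]$ are normal in $\Gamma$.

For $s\in\Gamma$, the instance $I\cdot s$ is obtained by replacing the relation in each constraint $R(v_1,\dots,v_m)$ with $R\cdot(s(v_1),\dots,s(v_m))$. A pre-solution $g$ solves $I$ if and only if $gs$ solves $I\cdot s$. The \emph{shape} of $I$ is what remains when each relation $H\pi$ is recorded only through its subgroup $H$. The action preserves shapes. We write $I_0$ for the instance of the same shape as $I$ in which every relation is the subgroup itself. It is solved by the identity.

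\subsection{Strategies and 2-Helly templates}

A \emph{$k$-strategy} for $I$ is a nonempty family of partial solutions with domains of size at most $k$, such that the family is closed under restriction, and each member extends within the family to every larger domain of size at most $k$.

An \emph{anomaly} is a partial solution on at least three elements that does not extend to a solution, although all its restrictions to two elements do. A template is \emph{2-Helly} if no instance has an anomaly. This is equivalent to having a \emph{majority polymorphism}~\cite{FV,JCC,L}: a ternary operation $m$ on each carrier group, such that these operations jointly preserve all relations and $m(y,x,x)=m(x,y,x)=m(x,x,y)=x$.

\subsection{Small orbits}

Let $\Gamma$ act on a set. A set $S$ of elements of the instance is a \emph{derived support} of a point $o$ if $\Gamma'[S]$ fixes $o$.

\begin{lemma}\label{lem:support}
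If the orbit of $o$ has size at most $2^w$, then $o$ has a derived support of size at most~$2w$.
\end{lemma}

\begin{proof}
Let $L$ be the stabilizer of $o$, and order the elements linearly. Let $L_v^+$ and $L_v^-$ be the projections to $G_v$ of $L[\{u:u<v\}]$ and $L[\{u:u>v\}]$, respectively. Then
\[
|L|=\prod_v|L_v^+|=\prod_v|L_v^-|.
\]
As $L$ has index at most $2^w$, we have $L_v^+=L_v^-=G_v$ for all $v$ outside a set $S$ of size at most $2w$. Let $v\notin S$ and $a,b\in G_v$. Choose $s\in L$ that is trivial before $v$ and has $s(v)=a$. Choose $s'\in L$ that is trivial after $v$ and has $s'(v)=b$. Their commutator equals $[a,b]$ at $v$ and $1$ elsewhere. Such pre-solutions generate $\Gamma'[S]$.
\end{proof}

\section{Derived templates}

The \emph{derived template} $T'$ is obtained by restricting $T$ to the commutator subgroups of the carrier groups and discarding the relations that become empty. It is again a coset template. A strategy for an instance over $T$ is \emph{derived} if all its members take values in the commutator subgroups.

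For a nonempty finite set $X$, let $\Pol(X)$ be the set of polymorphisms of arity $X$ from $T'$ to $T$. Thus $f\in\Pol(X)$ assigns a value $f(a)\in G$ to each function $a:X\to G'$, for each carrier group $G$, so that for every relation $R$ of $T$,
\[
(a_1(x),\dots,a_m(x))\in R\ \text{ for all }x\in X
\quad\Longrightarrow\quad (f(a_1),\dots,f(a_m))\in R.
\]
Since singletons are relations, $f$ maps a constant function to its value.

An \emph{array} with a finite set $E$ of \emph{directions} is a function $a:[3]^E\to G'$. In each direction $e$ it has three \emph{slices}, which are arrays with directions $E\setminus\{e\}$. If two of them are equal, a \emph{vote} in direction $e$ replaces the remaining slice by their common value.

\begin{definition}
A \emph{$t$-fold majority} of $T$ is a member of $\Pol([3]^t)$ whose value is unchanged by votes.
\end{definition}

A 1-fold majority satisfies the usual majority identities, but its values may leave the commutator subgroups, so it cannot always be composed with itself. This obstacle disappears for two classes of templates. Call $T$ \emph{separated} if at least one of the following holds:
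\begin{itemize}
\item[(S1)] $G'$ is a unary relation of $T$, for every carrier group $G$;
\item[(S2)] $|G_1'|$ and $|G_2/G_2'|$ are coprime for all carrier groups $G_1,G_2$, possibly equal.
\end{itemize}

\begin{lemma}\label{lem:separated}
If $T'$ is 2-Helly, then $T$ has a $t$-fold majority for every $t$. If $T$ is separated and has a 1-fold majority, then $T'$ is 2-Helly.
\end{lemma}

\begin{proof}
Let $m$ be a majority polymorphism of $T'$. Let $f_0$ be the identity and put
\[
f_t(a)=m\bigl(f_{t-1}(a_1),f_{t-1}(a_2),f_{t-1}(a_3)\bigr),
\]
where $a_1,a_2,a_3$ are the slices of $a$ in the last direction. A vote in that direction preserves $f_t$ by the majority identities. A vote in another direction is a vote in each slice. Hence $f_t$ is a $t$-fold majority.

For the second statement, let $f$ be a 1-fold majority. Under (S1) put $m=f$. Under (S2) choose $N$ with $N\equiv1\pmod{|G'|}$ and $N\equiv0\pmod{|G/G'|}$ for all carrier groups $G$, and put $m(x,y,z)=f(x,y,z)^N$. In both cases $m$ maps $(G')^3$ to $G'$, satisfies the majority identities, and preserves those relations of $T'$ that are subgroups.

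Suppose that an instance over $T'$ has an anomaly. This instance is solvable, so after a translation we may assume that all its relations are subgroups. Take an anomaly $h$ with minimal domain, and three distinct elements $v_1,v_2,v_3\in\dom(h)$. For each $i$ there is a solution $h_i$ that agrees with $h$ on $\dom(h)\setminus\{v_i\}$. Then $m(h_1,h_2,h_3)$ is a solution extending $h$, a contradiction.
\end{proof}

The next lemma is not needed for the main theorem. It shows that, without separation, the condition of having all $t$-fold majorities reduces neither to $T'$ being 2-Helly nor to a fixed value of $t$.

\begin{lemma}\label{lem:examples}
Some coset template $T$ has a $t$-fold majority for every $t$, although $T'$ is not 2-Helly. For every $t\ge1$, some coset template has a $t$-fold majority but no $2^t$-fold majority.
\end{lemma}

\begin{proof}
Fix $p,\ell\ge2$. Let $A$ be the additive group of functions $\F_2^p\to\F_2$ of degree at most $\ell$. Write $A=L\oplus A_0$, where $L$ consists of the linear functions. The dihedral group $D$ of order 8 has $|D'|=2$. So for $G=D^p\times A_0$ we may identify $G'$ with $L$, and $A$ with a subgroup of $G$. Let $T_{p,\ell}$ have carrier group $G$. Its relations are the singletons and the cosets of the subgroups $\{(g,g\circ\alpha):g\in A\}$, for all linear maps $\alpha:\F_2^p\to\F_2^p$. The binary relations that meet $L\times L$ are
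\[
\{(g,\ g\circ\alpha+\lambda):g\in A\},\qquad\lambda\in L.
\]

Every $f\in\Pol(X)$ takes values in $A$ and has the form
\begin{equation}\label{eq:form}
f(a)(\eta)=F\bigl((a(x)(\eta))_{x\in X}\bigr)
\end{equation}
for a Boolean function $F$. Indeed, let $\xi_1\in L$ be the first coordinate function and $e_1$ the first unit vector. Define $F(y)$ to be the value of $f(x\mapsto y(x)\xi_1)$ at $e_1$. Then~\eqref{eq:form} follows from the fact that $f$ commutes with composition with $\alpha(\xi)=\xi_1\eta$.

Conversely, let $F$ be the Boolean majority iterated to depth $t$. It has degree at most $2^t$, preserves constants and commutes with negation. So~\eqref{eq:form} defines a $t$-fold majority whenever $\min(2^t,p)\le\ell$. In particular $T_{2,2}$ has all $t$-fold majorities. Its derived template has no majority polymorphism, since by~\eqref{eq:form} such a polymorphism would map $(\xi_1,\xi_2,0)$ to $\xi_1\xi_2\notin L$.

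Now let $\ell=2^t$ and $p=\ell+2$, and suppose that $f$ is an $\ell$-fold majority. The associated $F$ is unchanged by votes and preserves constants. Write $\nabla_yF(z)=F(z+y)-F(z)$. Recall that a Boolean function has degree at most $j$ exactly when all its $(j+1)$-fold differences vanish. By~\eqref{eq:form}, $F$ has degree at most $\ell$ on every subspace of dimension at most $\ell+2$. An $(\ell+1)$-fold difference at a point involves only $\ell+2$ vectors, so $\deg F\le\ell$.

Put $j=\deg F\ge1$, and define $F_0(y)=F(y,y,y)$ on arrays with one direction fewer. The difference $\nabla_{z_1}\cdots\nabla_{z_j}F$ is a constant that depends additively on $z_1$. Take $z_i=(y_i,y_i,y_i)$, evaluate at $0$, and split $z_1$ as $(y_1,0,0)+(0,y_1,0)+(0,0,y_1)$. All three terms vanish, because changing one slice of $(y,y,y)$ does not change $F$. Hence $\deg F_0<\deg F$. The function $F_0$ is again unchanged by votes and preserves constants. After $\ell$ such steps we reach the identity function on $\F_2$, which has degree~1. So $\deg F\ge\ell+1$, a contradiction.
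\end{proof}

\section{Equivariant algorithms}

We use the stage-based algorithms of~\cite{L}, with the flow of control made explicit.

\begin{definition}\label{def:alg}
On an instance $I$, an \emph{equivariant algorithm} of fan-in $d$ computes a finite sequence of objects $\D_1(I),\D_2(I),\dots$, each belonging to a set on which $\Gamma$ acts. Each stage executes an \emph{instruction}, which names at most $d$ arguments and a $\Gamma$-equivariant function to be applied to them. An argument is an earlier object, or the relation of one constraint of $I$. The choice of the next instruction, the decision to stop, and the answer depend only on the shape of $I$ and the orbits of the objects computed so far.

The \emph{word size} $w(n)$ is the supremum of $\log|\D_i(I)\cdot\Gamma|$ over all stages $i$ and all instances $I$ with at most $n$ elements.
\end{definition}

The fan-in is always a constant. By induction, the runs on $I$ and $I\cdot s$ execute the same instructions, and $\D_i(I\cdot s)=\D_i(I)\cdot s$. This is the equivariance of~\cite{L}. The bound on fan-in corresponds to conditions (L0) and (L1) there. We have omitted condition (L2), which requires an object to be fixed by $\Gamma[S]$ for some set $S$ of bounded size, and so implies constant word size.

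Our lower bounds assume nothing about the number of stages, or about computability of the instructions. Our upper bounds meet stricter requirements. An equivariant algorithm is \emph{efficient} if its instructions depend on the shape alone and can be computed from it in polynomial time, every object ranges over a set of size bounded by a constant, and the last object is the answer. Such an algorithm runs in polynomial time and has constant word size.

For illustration, a running sum of the right-hand sides of linear equations over $\Z_2$ is a one-bit object that can be computed equivariantly, although it violates (L2). At the other extreme, for any $T$ one may keep the set of pre-solutions satisfying the first $i$ constraints as a single object. This solves CSP($T$) with word size at most $\log|\Gamma|=O(n)$.

We also consider circuits. A circuit for a given shape has an input gate for each constraint and each coset that may occur in it. Its other gates compute symmetric Boolean functions of any fan-in, such as conjunctions, thresholds or modular counting. The circuit is \emph{equivariant} if the action of $\Gamma$ on the input gates extends to an action on all gates that preserves wires, gate functions and the output gate.

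\section{Word size is constant or polynomial}

\begin{theorem}\label{thm:main}
Let $T$ be a coset template.
\begin{enumerate}
\item If $T$ has a $t$-fold majority for every $t$, then an efficient equivariant algorithm solves CSP($T$).
\item If $T$ has no $t$-fold majority for some $t\ge1$, then every equivariant algorithm that solves CSP($T$) has word size $\Omega(n^{1/t})$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:separated} and the general upper bound $O(n)$ give the following.

\begin{corollary}\label{cor:separated}
If $T'$ is 2-Helly, then an efficient equivariant algorithm solves CSP($T$). If $T$ is separated and $T'$ is not 2-Helly, then the optimal word size is $\Theta(n)$.
\end{corollary}

\begin{corollary}\label{cor:groups}
Fix a finite group $G$, and consider the coset templates whose only carrier group is $G$.
\begin{enumerate}
\item If $G$ is abelian, all of them have efficient equivariant algorithms. Otherwise one of them requires word size $\Omega(n)$.
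\item If $G$ is perfect, each of them that has an equivariant algorithm of word size $o(n)$ is 2-Helly. Otherwise one of them has an efficient equivariant algorithm and is not 2-Helly.
\end{enumerate}
\end{corollary}

\begin{proof}
If $G$ is abelian, then $T'$ has one element. If $G$ is perfect, then (S2) holds and $T'=T$. In both cases Corollary~\ref{cor:separated} applies.

For the counterexamples, let the relations of $T$ be the cosets of $\{1\}$, of $G'$, and of one subgroup $R\le G^3$. Then $T$ satisfies (S1). Note that a majority operation maps the triples $(1,1,1)$, $(c,c^{-1},1)$, $(c,1,c^{-1})$ to $(c,1,1)$. If $1\ne c\in G'$, take $R=\{(x,y,z)\in\langle c\rangle^3:xyz=1\}$. Then $T'$ is not 2-Helly. If $c\notin G'$, take $R=\{(x,y,z):xyz\in G'\}$. Then $T$ is not 2-Helly, but $T'$ is, as it has only singletons and full relations.
\end{proof}

\begin{corollary}\label{cor:circuits}
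In case 1 of Theorem~\ref{thm:main}, CSP($T$) is solved on every shape by an equivariant circuit of polynomial size. In case 2, some shapes with at most $n$ elements and $O(n)$ constraints require equivariant circuits of size $2^{\Omega(n^{1/t})}$.
\end{corollary}

Corollary~\ref{cor:circuits} is proved in Section~\ref{sec:circuits}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use four propositions, which are proved in the following subsections. The first two relate algorithms to derived strategies.

\begin{proposition}\label{prop:transfer}
Let $\ell\ge r$. Suppose that every object computed on $I_0$ by an equivariant algorithm of fan-in $d$ has a derived support of size at most $\ell$. If $I$ has a derived $(d+1)\ell$-strategy, then the algorithm gives the same answer on $I$ and $I_0$.
\end{proposition}

\begin{proposition}\label{prop:algorithm}
For every $k$ there is an efficient equivariant algorithm that accepts all solvable instances, and accepts $I$ only if $I\cdot s$ has a derived $k$-strategy for some $s\in\Gamma$.
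\end{proposition}

The other two relate derived strategies to majorities.

\begin{proposition}\label{prop:solvable}
If $T$ has a $t$-fold majority for every $t$, then every instance with a derived $(r+2)$-strategy is solvable.
\end{proposition}

\begin{proposition}\label{prop:hard}
If $T$ has no $t$-fold majority, then for all large $n$ there is an unsolvable instance with at most $n$ elements and $O(n)$ constraints that has a derived $k$-strategy with $k=\Omega(n^{1/t})$.
\end{proposition}

In case 1, take the algorithm of Proposition~\ref{prop:algorithm} with $k=r+2$. If it accepts $I$, then some $I\cdot s$ is solvable by Proposition~\ref{prop:solvable}, and hence so is $I$.

In case 2, take the instance $I$ and the number $k$ of Proposition~\ref{prop:hard}. A correct algorithm rejects $I$ and accepts $I_0$. By Lemma~\ref{lem:support} and Proposition~\ref{prop:transfer}, this forces $(d+1)\max(r,2w(n))>k$.
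\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

Let $\St$ be the strategy, and let $S_i$ be a derived support of $\D_i(I_0)$ of size at most $\ell$. We show by induction that the runs on $I$ and $I_0$ execute the same $i$th instruction, and that
\begin{equation}\label{eq:transfer}
\D_i(I)=\D_i(I_0)\cdot s\qquad\text{whenever }s\in\Gamma'\text{ and }s|_{S_i}\in\St.
\end{equation}
Such an $s$ always exists, so~\eqref{eq:transfer} puts the two objects in one orbit. Thus, once~\eqref{eq:transfer} is known for all earlier stages, both runs stop with the same answer, or both execute the same instruction.

Suppose they execute the $i$th instruction, and take $s$ as in~\eqref{eq:transfer}. Let $Y$ consist of $S_i$, the sets $S_j$ for the objects that the instruction reads, and the elements of the constraints that it reads. Then $|Y|\le(d+1)\ell$. So there is $s'\in\Gamma'$ that agrees with $s$ on $S_i$ and has $s'|_Y\in\St$.

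Each argument in the run on $I$ is the image under $s'$ of the corresponding argument in the run on $I_0$. For earlier objects this is the induction hypothesis. For a constraint $R(v_1,\dots,v_m)$ with subgroup $H$, it holds because $s'$ satisfies the constraint, so that $R=H\cdot(s'(v_1),\dots,s'(v_m))$. By equivariance of the instruction,
\[
\D_i(I)=\D_i(I_0)\cdot s'=\D_i(I_0)\cdot s,
\]
where the last equality uses $s's^{-1}\in\Gamma'[S_i]$.\qed

\subsection{Proof of Proposition~\ref{prop:algorithm}}

We first describe the algorithm with large objects, and then split them into small ones.

Let $X$ and $Y$ range over the sets of at most $k$ elements. We maintain sets $C_X\subseteq\Gamma$. Initially $C_X$ consists of the pre-solutions whose restriction to $X$ is a partial solution. In one round we perform, for all pairs $X,Y$ in a fixed order, the update
\begin{equation}\label{eq:update}
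C_X\ :=\ \Gamma'[X]\cdot(C_X\cap C_Y).
\end{equation}
Let $K_X$ denote the value of $C_X$ at the same moment of the run on $I_0$. By induction, $K_X$ is a subgroup containing $\Gamma'[X]$, and $C_X$ is empty or a coset of $K_X$. Hence an update can only shrink $C_X$, and $C_X$ changes at most $1+\log|\Gamma|$ times. After a polynomial number of rounds, fixed in advance, all sets are stable. We accept if $C_\emptyset$ is nonempty.

A solution stays in every $C_X$, so solvable instances are accepted. Conversely, suppose that $s\in C_\emptyset$ at the end, and put
\[
\St=\{(gs^{-1})|_X:\ |X|\le k,\ g\in C_X\cap\Gamma's\}.
\]
This is a nonempty family of partial solutions of $I\cdot s^{-1}$ with values in the commutator subgroups. Stability gives $C_X\subseteq\Gamma'[X]\cdot C_Y$. So for each $g\in C_X\cap\Gamma's$ and each $Y$, some $g'\in C_Y\cap\Gamma's$ agrees with $g$ on $X$. Taking $Y\subseteq X$ and $Y\supseteq X$ shows that $\St$ is a $k$-strategy.

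\paragraph{Equations.}
A \emph{character} is a homomorphism $\chi:\Gamma\to\Z_q$. An \emph{equation over $Z$}, where $|Z|\le2k$, is a pair $(\chi,\tau)$ of a character and a \emph{table} $\tau:G_Z\to\Z_q\cup\{\bot\}$. A pre-solution $g$ satisfies it if $\chi(g)=\tau(g|_Z)$. Any sum involving $\bot$ equals $\bot$.

The set $Z$ and the character $\chi$ will always depend on the shape alone. The computed object is the table, which ranges over a set of bounded size, with the action
\[
(\tau\cdot s)(u)=\tau\bigl(u\,(s|_Z)^{-1}\bigr)+\chi(s).
\]
The following operations have at most two arguments, and are equivariant directly by this formula.
\begin{enumerate}
\item[(a)] Turn a constraint with elements in $Z$ into the equation $(0,\tau)$, where $\tau(u)$ is $0$ if $u$ satisfies the constraint and $\bot$ otherwise.
\item[(b)] Produce the tautology $(\psi,\psi)$, for a character $\psi$ depending only on the coordinates in $Z$.
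\item[(c)] Add two equations over $Z$, by adding their characters and their tables.
\item[(d)] In an equation with character $0$, replace all nonzero entries by $\bot$.
\item[(e)] Regard an equation over $X$ as an equation over $Z\supseteq X$.
\item[(f)] Project an equation over $Z$ to $X\subseteq Z$, keeping its character. If the table takes exactly one value other than $\bot$ on the extensions of $u\in G_X$, then this value is the new entry at $u$. Otherwise the new entry is $\bot$.
\end{enumerate}

We store $C_X$ as a list of equations over $X$. The group $\Gamma[X]$ is a direct factor of $\Gamma$, and $\Gamma[X]/K_X[X]$ is abelian of exponent dividing $q$. So we can choose at most $1+\log|\Gamma|$ characters, including $0$, whose common kernel in $\Gamma[X]$ is $K_X[X]$. Each fiber $\{g\in C_X:g|_X=u\}$ is empty or a coset of $K_X[X]$. The table of a chosen character records its constant value on each nonempty fiber, and $\bot$ for each empty one. Then $C_X$ is exactly the solution set of these equations.

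Initially one equation with character $0$ suffices, and it is obtained by (a)--(c). At the end, the answer is read from the table of the character $0$ for $C_\emptyset$.

\paragraph{One update.}
To carry out~\eqref{eq:update}, put $Z=X\cup Y$. Regard the equations for $C_X$ and $C_Y$ as equations $(\chi_1,\tau_1),\dots,(\chi_p,\tau_p)$ over $Z$. They define $C=C_X\cap C_Y$. After adding tautologies, we may assume that each $\chi_j$ depends only on the coordinates outside $Z$. Let $W\le\Z_q^p$ be the image of $(\chi_1,\dots,\chi_p)$. The fiber of $C$ over $u\in G_Z$ is nonempty if and only if $(\tau_1(u),\dots,\tau_p(u))\in W$.

By the Smith normal form, $W$ is the common kernel of $p$ linear forms, and every homomorphism $W\to\Z_q$ extends to a linear form on $\Z_q^p$. For each of the $p$ forms, with coefficients $c_j$, we have $\sum_jc_j\chi_j=0$. Compute $\sum_jc_j(\chi_j,\tau_j)$ by repeated addition and apply (d). Add up the results, together with the $q$-fold multiples of all $(\chi_j,\tau_j)$. This gives an equation $(0,\sigma)$ in which $\sigma(u)$ is $0$ if the fiber of $C$ over $u$ is nonempty, and $\bot$ otherwise.

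Now let $\chi$ be a character chosen for the new subgroup $\Gamma'[X](K_X\cap K_Y)$. It vanishes on $(K_X\cap K_Y)[Z]$, which is the common kernel of the $\chi_j$ in $\Gamma[Z]$. Hence $\chi=\sum_jc_j\chi_j+\psi$ for some coefficients $c_j$ and some character $\psi$ depending only on $Z$. The table of
\[
\sum_jc_j(\chi_j,\tau_j)+(\psi,\psi)+(0,\sigma)
\]
records the value of $\chi$ on each nonempty fiber of $C$ over $G_Z$, and $\bot$ for each empty one. The fiber of the new $C_X$ over $u\in G_X$ is $\Gamma'[X]\cdot\{g\in C:g|_X=u\}$, and $\chi$ is constant on it. So projecting to $X$ by (f) gives the required table.

It remains to compute the instructions from the shape. We simulate the run on $I_0$ while generating them. Its tables describe $K_X\cap K_Y$ by boundedly many linear systems, one for each $u\in G_Z$. Solving those with $u|_X=1$ gives generators of $(K_X\cap K_Y)[X]$ modulo $\Gamma'[Z]$. The new characters and all coefficients are then found by linear algebra over $\Z_q$, in polynomial time.\qed

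\subsection{Proof of Proposition~\ref{prop:solvable}}

We follow the classical argument for majority polymorphisms~\cite{BP,FV,JCC}, but postpone all evaluation until the end.

Write $a\sim b$ for the equivalence on arrays generated by votes, and identify a value with the constant array. Let $a_1,a_2,a_3$ be arrays over the same group, with disjoint sets of directions $E_1,E_2,E_3$. Their \emph{stack} has all these directions and one new direction $e$. Its value at $x$ is $a_i(x|_{E_i})$, where $i=x(e)$.

A vote in $a_i$ is also a vote in the stack, since the other two parts of the stack do not depend on the directions in $E_i$. So stacking respects $\sim$. Moreover, if two of the $a_i$ are equivalent to a constant $c$, then so is the stack, by a further vote in direction $e$.

A \emph{formal solution} of a set $J$ of constraints assigns to each element $v$ an array $a_v$ over $G_v'$, all with the same directions, subject to the following condition. For each $R(v_1,\dots,v_m)$ in $J$ there are arrays $b_i\sim a_{v_i}$ with $(b_1(x),\dots,b_m(x))\in R$ for all $x$. A formal solution \emph{extends} a partial solution $h$ if $a_v\sim h(v)$ for all $v\in\dom(h)$. Three formal solutions of $J$ can be stacked element by element, after renaming their directions apart, and the result is a formal solution of $J$.

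Let $\St$ be a derived $(r+2)$-strategy. We claim that, for every $J$, every $h\in\St$ extends to a formal solution of $J$. We use induction on $|J|$ and, within it, on $|\dom(h)|$. For empty $J$, constant arrays suffice. Let $J$ be nonempty.

If $|\dom(h)|\le2$, pick $c\in J$ and extend $h$ to some $h'\in\St$ defined on all elements of $c$. By induction, $h'$ extends to a formal solution of $J\setminus\{c\}$. This is a formal solution of $J$, with constant arrays as witnesses for $c$.

If $|\dom(h)|\ge3$, pick distinct $v_1,v_2,v_3\in\dom(h)$. By induction, the restriction of $h$ to $\dom(h)\setminus\{v_i\}$ extends to a formal solution of $J$, for each $i$. At every $v\in\dom(h)$, at least two of the three arrays are equivalent to $h(v)$. So the stack extends $h$, which proves the claim.

Finally, take a formal solution $(a_v)$ of all constraints, say with $t$ directions, and a $t$-fold majority $f$. Then $v\mapsto f(a_v)$ is a solution.\qed

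\subsection{Proof of Proposition~\ref{prop:hard}}

We use the correspondence between label cover instances and identities on polymorphisms, as in~\cite{BBKO}. The \emph{minor} of $f\in\Pol(X)$ along a map $\pi:X\to Y$ is the member $f^\pi$ of $\Pol(Y)$ given by $f^\pi(a)=f(a\circ\pi)$.

A \emph{diagram} has finitely many \emph{cells} $\sigma$, each with a nonempty finite set $X_\sigma$ of labels, and finitely many \emph{arrows}. An arrow from $\sigma$ to $\sigma'$ carries a map $\pi:X_\sigma\to X_{\sigma'}$. A \emph{solution} of a diagram is a family $f_\sigma\in\Pol(X_\sigma)$ with $f_\sigma^\pi=f_{\sigma'}$ for every arrow. A \emph{labelling} of a set of cells chooses a label for each of them, respecting all arrows between them. We define $k$-strategies for diagrams as for instances, with labellings in place of partial solutions.

The \emph{product} of two diagrams has pairs of cells as cells, and products of label sets as label sets. Its arrows act as an arrow in one component and as the identity in the other. A nonempty finite set is regarded as a diagram with one cell and no arrows.

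\paragraph{Two diagrams.}
The diagram $\dK$ has five cells, with label sets $[3]$, $\{0\}$, and three copies of $\{0,1\}$. The $i$th copy receives two arrows: the indicator function of $\{i\}$ from $[3]$, and the inclusion from $\{0\}$.

A solution of $\dK^t$ yields a $t$-fold majority, namely its member $f$ at the cell $[3]^t$. Indeed, suppose that two slices of an array $a$ in direction $j$ equal $b$. Following two arrows in component $j$ gives $f(a)=f'(b)$, where $f'$ is the member at the cell whose $j$th component is $\{0\}$ and whose other components are $[3]$. So a vote does not change $f(a)$.

For the second diagram, recall that for some $\delta>0$ and all large even $m$ there is a cubic graph on $m$ vertices in which every set $W$ of at most $m/2$ vertices is left by at least $\delta|W|$ edges~\cite{Bol}. Orient its edges, and fix a vertex $u_0$. For a function $x$ on the edges, let $\partial x(u)$ be its sum over the edges leaving $u$, minus its sum over the edges entering $u$. Write $\mathbf 1_u$ for the indicator function of a vertex $u$.

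The cells of $\dU$ are the edges and the vertices of this graph. An edge has label set $\Z_q$. The labels of a vertex $u$ are the assignments $x$ of values in $\Z_q$ to its three edges that satisfy $\partial x(u)=\mathbf 1_{u_0}(u)$. The arrows are the projections from each vertex to its edges.

\begin{lemma}\label{lem:key}
For every diagram $\Delta$, if $\Delta\times\dU$ has a solution, then so does $\Delta\times\dK$.
\end{lemma}

\begin{proof}
For a finite set $X$, a solution of $\Delta\times X$ has minors along maps $X\to Y$, taken in the second component. A solution of $\Delta\times\dU$ is then a family $(f_\sigma)$ indexed by the cells of $\dU$, where $f_\sigma$ solves $\Delta\times X_\sigma$ and $f_\sigma^\pi=f_{\sigma'}$ for every arrow. As $\dU$ is connected, all $f_\sigma$ have the same minor $e$ along the map to $\{0\}$.

Let $N(X)$ be the set of solutions of $\Delta\times X$ whose minor along $X\to\{0\}$ is $e$. These sets are nonempty and closed under minors. Each $N(X)$ lies in a product of carrier groups. It is closed under the pointwise operation $xy^{-1}z$, because the relations of $T$ are cosets. Taking minors commutes with this operation.

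Put $P=N(\{0,1\})$, and let $e_0,e_1\in P$ be the minors of $e$ along $0\mapsto0$ and $0\mapsto1$. We make $P$ into a group with product $xe_0^{-1}y$, and write $1$ for its identity $e_0$. Its exponent divides $q$, and the operation $xy^{-1}z$ keeps its meaning. For $f\in N(X)$ and $S\subseteq X$, let $f[S]\in P$ be the minor of $f$ along the indicator function of $S$. Thus $f[\emptyset]=1$. Consider
\[
B=\{(f[\{1\}],f[\{2\}],f[\{3\}]):f\in N([3])\}\subseteq P^3.
\]
If $(1,1,1)\in B$, then the witness $f$, three copies of $e_0$, and $e$ form a solution of $\Delta\times\dK$. Suppose therefore that $(1,1,1)\notin B$.

The set $B$ is closed under $xy^{-1}z$, so it is a coset of a subgroup $H\le P^3$. Both $B$ and $H$ are invariant under permutations of coordinates. For $p\in P$, its minor along $1\mapsto1$, $0\mapsto2$ shows that $(p,p[\{0\}],1)\in B$. In particular $(1,e_1,1)\in B$. Dividing, we find for each $p\in P$ some $p^*$ with $(p,p^*,1)\in H$. By symmetry, $(p,1,p^*)$ and $(1,p,p^*)$ lie in $H$ too. Thus $H$ is an almost-direct product in the sense of~\cite{L}, and we extract an abelian group from it in the same way.

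For $p_1,p_2\in P$, the commutator of $(p_1,p_1^*,1)$ and $(p_2,1,p_2^*)$ is $([p_1,p_2],1,1)$. So $H$ contains $(P')^3$, and $Q=P^3/H$ is an abelian group of exponent dividing $q$. Write it additively, and let $\mu(p)\in Q$ be the class of $(p,1,1)$. We have
\[
(p,p^{-1},1)=(p,1,p^*)(1,p,p^*)^{-1}\in H.
\]
By symmetry, the class of $(p_1,p_2,p_3)$ is therefore $\mu(p_1)+\mu(p_2)+\mu(p_3)$. The coset $B$ is a nonzero element $\zeta$ of $Q$.

For $f\in N(X)$ put $\mu_f(S)=\mu(f[S])$. A partition of $X$ into three possibly empty parts is a map $X\to[3]$, so its parts satisfy
\[
\mu_f(S_1)+\mu_f(S_2)+\mu_f(S_3)=\zeta.
\]
Compare this with the partition $(S_1\cup S_2,\emptyset,S_3)$, and use $\mu_f(\emptyset)=0$. It follows that $\mu_f$ is additive on disjoint sets, with $\mu_f(X)=\zeta$. Also $\mu_{f^\pi}(S)=\mu_f(\pi^{-1}(S))$.

For an edge $\varepsilon$ define
\[
\varphi(\varepsilon)=\sum_{c\in\Z_q}c\cdot\mu_{f_\varepsilon}(\{c\})\in Q.
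\]
If $u$ is an endpoint of $\varepsilon$, the arrow from $u$ to $\varepsilon$ gives $\varphi(\varepsilon)=\sum_{x\in X_u}x(\varepsilon)\,\mu_{f_u}(\{x\})$. Hence
\[
\partial\varphi(u)=\sum_{x\in X_u}\partial x(u)\,\mu_{f_u}(\{x\})=\mathbf 1_{u_0}(u)\,\zeta.
\]
Summing over all vertices yields $0=\zeta$, a contradiction.
\end{proof}

Applying Lemma~\ref{lem:key} to each factor in turn, a solution of $\dU^t$ would give a solution of $\dK^t$, and hence a $t$-fold majority. So $\dU^t$ has no solution.

\begin{lemma}\label{lem:strategy}
The diagram $\dU^t$ has a $k$-strategy for every $k<\delta m/6$.
\end{lemma}

\begin{proof}
For $\dU$ we use the argument of~\cite{CFI}. Given a set $Y$ of at most $k$ cells, delete from the graph the edges in $Y$ and the edges incident with vertices in $Y$. Fewer than $\delta m/2$ edges are deleted. Some remaining component $W(Y)$ has more than $m/2$ vertices, since otherwise summing the expansion inequality over the components would give at least $\delta m/2$ deleted edges. No vertex in $Y$ belongs to $W(Y)$, and $W(Y')\subseteq W(Y)$ whenever $Y\subseteq Y'$.

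Say that a function $x$ from the edges to $\Z_q$ has \emph{defect} $u$ if $\partial x=\mathbf 1_{u_0}-\mathbf 1_u$. The zero function has defect $u_0$. Our strategy consists of the labellings of sets $Y$ induced by functions with defect in $W(Y)$. It is nonempty and closed under restriction. To extend from $Y$ to $Y'$, add a unit flow along a path that leads from the defect to a vertex of $W(Y')$ and avoids the edges deleted for $Y$. This moves the defect into $W(Y')$ and does not change the labels on $Y$.

For a set $Y$ of at most $k$ cells of $\dU^t$, choose members $\lambda_1,\dots,\lambda_t$ of this strategy, where the domain of $\lambda_j$ is the $j$th projection of $Y$. Give the cell $(\sigma_1,\dots,\sigma_t)$ the label $(\lambda_1(\sigma_1),\dots,\lambda_t(\sigma_t))$. These labellings form a $k$-strategy, since restriction and extension work componentwise.
\end{proof}

\paragraph{The instance.}
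Consider the pairs $(\sigma,a)$, where $\sigma$ is a cell of $\dU^t$ and $a:X_\sigma\to G'$ for a carrier group $G$. Let $\approx$ be the least equivalence with $(\sigma,a\circ\pi)\approx(\sigma',a)$ for every arrow $\pi$ from $\sigma$ to $\sigma'$ and every $a:X_{\sigma'}\to G'$. The elements of $I$ are the classes $[\sigma,a]$, each with its group $G$. We include the constraint
\[
R([\sigma,a_1],\dots,[\sigma,a_j])
\]
whenever $R$ is a relation of $T$ and $(a_1(x),\dots,a_j(x))\in R$ for all $x\in X_\sigma$. The label sets have bounded size, so $I$ has $O(m^t)$ elements and constraints. A solution $g$ of $I$ would give the solution $f_\sigma(a)=g([\sigma,a])$ of $\dU^t$. Hence $I$ is unsolvable.

Let $\Lambda$ be a $(k+1)$-strategy for $\dU^t$, with $k\ge2$. We first show that
\begin{equation}\label{eq:walk}
(\sigma,a)\approx(\sigma',a')\quad\Longrightarrow\quad a(\lambda(\sigma))=a'(\lambda(\sigma'))
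\end{equation}
for every $\lambda\in\Lambda$ defined on $\sigma$ and $\sigma'$. We use induction on the length of a chain of generating identifications. Restrict $\lambda$ to $\{\sigma,\sigma'\}$, and extend it to the cell of the last but one pair in the chain. The induction hypothesis and the last arrow then give~\eqref{eq:walk}.

Choose a representative $(\sigma_v,a_v)$ of each element $v$. For each set $Y$ of at most $k$ elements and each $\lambda\in\Lambda$ with domain $\{\sigma_v:v\in Y\}$, take the function $h(v)=a_v(\lambda(\sigma_v))$ on $Y$. These functions have values in the commutator subgroups, and they inherit the restriction and extension properties from $\Lambda$. They are also partial solutions. Indeed, given a constraint as above with elements in $Y$, extend $\lambda$ to $\sigma$. By~\eqref{eq:walk}, $h([\sigma,a_i])=a_i(\lambda(\sigma))$ for all $i$, so the constraint holds. Thus $I$ has a derived $k$-strategy.

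By Lemma~\ref{lem:strategy} we may take $k=\Omega(m)$. Choosing an even $m=\Theta(n^{1/t})$ for which $I$ has at most $n$ elements completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:circuits}}\label{sec:circuits}

In case 1, take the efficient algorithm and introduce a gate for each stage and each possible value of its object. This gate is a disjunction, over the tuples of arguments that yield the value, of conjunctions testing for these arguments. The action of $\Gamma$ on values makes the circuit equivariant, and its size is polynomial.

In case 2, take an equivariant circuit with at most $2^w$ gates for the shape in Proposition~\ref{prop:hard}. We evaluate it by an equivariant algorithm of fan-in 2, one orbit of gates at a time, in order of depth. The values on an orbit of input gates are read from one constraint. For any other orbit $\Omega$, we keep a function $\Omega\to\mathbb N$ that counts the true children found so far. We update it from one orbit of children at a time, and finally convert the counts to truth values.

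By Lemma~\ref{lem:support}, a gate in an orbit $\Omega$ has a derived support $S$ of size at most $2w$. Since $\Gamma'[S]$ is normal, it fixes all of $\Omega$, and hence every function on $\Omega$. Proposition~\ref{prop:transfer} therefore applies, and gives $w=\Omega(n^{1/t})$ if the circuit is correct.\qed

\begin{remark}
In the language of~\cite{AtD}, Propositions~\ref{prop:solvable} and~\ref{prop:hard} say that the promise problem with templates $T'$ and $T$ has width either at most $r+2$ or at least $n^{\Omega(1)}$. Two questions remain open for templates that are not separated. We do not know whether the bound $\Omega(n^{1/t})$ can always be improved to $\Omega(n)$. We also do not know whether the existence of $t$-fold majorities for all $t$ is decidable. By Lemma~\ref{lem:examples}, any bound on the values of $t$ that need checking must depend on the template.
\end{remark}

\end{document}
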